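\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title[When can an equivariant estimator be improved?]{Necessary and sufficient conditions for improving equivariant estimators of order restricted location/scale parameters under the generalized Pitman nearness criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}
Garg and Misra (2022) proved that an equivariant estimator of one of two ordered location/scale parameters can be improved, under the generalized Pitman nearness (GPN) criterion, if it leaves a band of conditional medians. Under a mild tail assumption, we replace this sufficient condition by a necessary and sufficient one. It does not involve the loss, and a single improvement serves for all losses. For log-concave models, we show that an estimator that cannot be improved must be a generalized posterior median. For a class of models that includes the bivariate normal and gamma models, we obtain an explicit test: an estimator that stays within a bounded distance of the unrestricted estimator, when the observations are widely separated in the right order, cannot be improved if and only if it is the posterior median for a prior whose marginal density has lower limit zero at infinity. In these models the Garg--Misra improvements of the unrestricted Pitman nearest estimator are themselves inadmissible. Under the usual losses, so is every other equivariant improvement of it.

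\medskip\noindent\textbf{Keywords:} Admissibility; Equivariant estimator; Generalized Pitman nearness (GPN) criterion; Posterior median; Restricted maximum likelihood estimator; Restricted parameter space.

\section{\textbf{Introduction}}

When two parameters are known to satisfy $\theta_1\le\theta_2$, as the mean responses to a low and a high dose often do, the data on each carry information about the other. The risk theory of such problems is surveyed by van Eeden (2006). We are concerned with the criterion of Pitman (1937), which prefers the estimator that is more likely to incur the smaller loss. Nayak (1990) and Kubokawa (1991) found Pitman nearest equivariant estimators in unrestricted problems, and Liu and Zhou (2026) gave multivariate versions. Under order restrictions, particular estimators were compared by Gupta and Singh (1992) and Chang et al.\ (2017) for normal models, and by Ma and Liu (2014) for gamma models.

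Garg and Misra (2022) brought these comparisons under one theorem. Consider a bivariate location model, put $D=X_2-X_1$ and $\lambda=\theta_2-\theta_1$, and let $m_\lambda(t)$ be the median of $X_i-\theta_i$ given $D=t$. Their main result (Theorem 3.1.1, with its analogues 3.2.1, 4.1.1 and 4.2.1) is as follows. If $\psi(D)$ falls outside $[\inf_\lambda m_\lambda(D),\sup_\lambda m_\lambda(D)]$ with positive probability at every parameter value, then truncating $\psi$ to this band improves $X_i-\psi(D)$ at every parameter value. Patra et al.\ (2024), Mondal and Patra (2026) and Mondal (2026) carried the truncation argument to other models. These results give no information about an estimator that lies in the band. In particular, they do not decide whether the truncated estimators, or the restricted maximum likelihood estimator (MLE) of a normal mean, can be improved further.

In this paper we determine which equivariant estimators can be improved. Theorem 3.1.1 gives a necessary and sufficient condition, of which the band condition is the pointwise special case. Theorem 3.2.1 shows that, when $D$ has a log-concave density, all estimators other than generalized posterior medians can be improved. Theorem 3.3.1 decides explicitly which posterior medians can be improved. Theorem 3.3.2 shows that no admissible equivariant estimator dominates the unrestricted Pitman nearest location/scale equivariant estimator (PNLEE/PNSEE). The situation under squared error loss is different: there the generalized Bayes estimator for the flat prior is admissible and minimax in the normal problem (Cohen and Sackrowitz (1970)). The first two theorems cover all four models treated by Garg and Misra, apart from a degenerate normal case that their result already settles. The last two cover the normal and gamma models, among others.

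Several ideas are borrowed. The dual form of our condition follows the pattern of Blyth (1951) and Stein (1955). Theorems 3.2.1 and 3.3.1 are counterparts of risk results of Sacks (1963) and Brown (1971). The passage from bounded functions to signs is an elimination of randomization in the spirit of Dvoretzky et al.\ (1951). Efron (1975) and David and Salem (1991) observed that a slight shrinkage can Pitman dominate a median unbiased estimator, and Example 3.2.1 adapts Efron's construction. Ghosh and Sen (1991) proved that a posterior median is Pitman nearest a posteriori, which gives Theorem 3.2.1(b) for proper priors. For other decision theoretic studies of the criterion see Rukhin (1996), and for an asymptotic notion of Pitman admissibility see Ghosh et al.\ (1994).

Section 2 collects definitions and tools. Section 3 treats location parameters, the smaller and the larger together, and Section 4 treats scale parameters.

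\section{\textbf{Notations, Definitions and Preliminary Results}}

All functions are Borel measurable. The letters $c$ and $C$ denote positive constants that may change from line to line.

\head{Definition 2.1} For a loss $L$, the GPN of $\delta_1$ relative to $\delta_2$ is
$$GPN(\delta_1,\delta_2;\bt)=P_{\bt}[L(\bt,\delta_1)<L(\bt,\delta_2)]+\tfrac12P_{\bt}[L(\bt,\delta_1)=L(\bt,\delta_2)].$$

\head{Definition 2.2} An equivariant estimator $\delta$ is \emph{improvable} if some equivariant $\delta'$ has $GPN(\delta',\delta;\bt)>\frac12$ for all $\bt$ in the restricted parameter space. It is \emph{inadmissible} if some equivariant $\delta'$ has $GPN(\delta',\delta;\bt)\ge\frac12$ for all such $\bt$, with strict inequality for some $\bt$.
\medskip

Improvability is the conclusion that Garg and Misra establish. For positive densities and continuous losses the two notions coincide (Corollary 3.1.1).

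We use the following standard properties of log-concave densities. Part (c) follows by integrating $p(z+v)p(z_0)\le p(z)p(z_0+v)$, which holds when $v$ and $z-z_0$ have the same sign.

\head{Proposition 2.1} Let $p$ be a positive log-concave probability density function (p.d.f.) on $\R$.
\begin{enumerate}
\item[(a)] $p$ is bounded, unimodal and locally Lipschitz. There are $M>0$ and $\tau>1$ such that $p(z)\ge\tau p(z+1)$ for $z\ge M$ and $p(z)\ge\tau p(z-1)$ for $z\le-M$.
\item[(b)] $p(x-t)p(x'-t')\ge p(x-t')p(x'-t)$ for $x<x'$ and $t<t'$.
\item[(c)] $\int_z^\infty p\le p(z)/p(z_0)$ for $z\ge z_0$, and $\int_{-\infty}^zp\le p(z)/p(z_0)$ for $z\le z_0$.
\item[(d)] The convolution of $p$ with another such p.d.f.\ is positive and log-concave.
\end{enumerate}

\head{Proposition 2.2} (Knaster et al.\ (1929)) Let $F_0,\dots,F_n$ be closed subsets of the simplex of probability vectors $(s_0,\dots,s_n)$. If every probability vector belongs to some $F_j$ for which $s_j>0$, then $\bigcap_jF_j\ne\emptyset$.
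\medskip

A median of a finite non-zero measure means a median of its normalization, and $\|\cdot\|$ denotes the total variation norm.

\head{Lemma 2.1} If $r<r'$ are medians of finite measures $P$ and $P'$, respectively, then $2P((r,r'))\le\|P-P'\|$.

\begin{proof}
We have
$$2P((r,r'))=\{P((r,\infty))-P((-\infty,r])\}+\{P((-\infty,r'))-P([r',\infty))\}.$$
The first bracket is non-positive. The second becomes non-positive when $P$ is replaced by $P'$, and this changes it by at most $\|P-P'\|$.
\end{proof}

\head{Lemma 2.2} Let $p$ be a positive log-concave p.d.f.\ and let $a$ be continuous and non-decreasing on $[t_0,t_1]$. There is a probability measure $Q$ on $[t_0,t_1]$ such that every $r\in(t_0,t_1)$ is a median of the measure $Q^r(dt)=p(a(r)-t)Q(dt)$.

\begin{proof}
Take an equally spaced grid $t_0=r_0<\dots<r_n=t_1$. Let $F_j$ be the closed set of probability measures $Q$ on the grid for which $r_j$ is a median of $Q^{r_j}$. For fixed $Q$, send $r$ to the smallest median of $Q^r$. By Proposition 2.1(b), this is a non-decreasing map of the finite support of $Q$ into itself, so it has a fixed point. Proposition 2.2 therefore gives $Q_n\in\bigcap_jF_j$.

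Let $Q$ be a weak limit of a subsequence of $(Q_n)$. Given $r$, choose points $r(n)\to r$ from the corresponding grids. Then $Q_n^{r(n)}\to Q^r$ weakly, and a limit of medians is a median of the limit.
\end{proof}

\section{\textbf{Improvable Estimators of Restricted Location Parameters}}

Let $(X_1,X_2)$ have the p.d.f.\ $f(x_1-\theta_1,x_2-\theta_2)$, where $f$ is known and $\lambda=\theta_2-\theta_1\ge0$. Fix $i\in\{1,2\}$. We estimate $\theta_i$ under a \emph{general loss} $W(\delta-\theta_i)$. This means that $W\ge0$, $W(0)=0$, and $W$ is strictly decreasing on $(-\infty,0)$ and strictly increasing on $(0,\infty)$. The equivariant estimators are
$$\delta_\psi=X_i-\psi(D),\qquad D=X_2-X_1,\qquad \psi:\R\to\R.$$
Put $Z=X_i-\theta_i$ and $U=D-\lambda$. Let $g(z,u)$ be the p.d.f.\ of $(Z,U)$, which is free of $\bt$, and define
$$h(u)=\int g(z,u)\,dz,\qquad K(a,u)=\int\sgn(z-a)g(z,u)\,dz,\qquad \kappa(a,u)=\frac{K(a,u)}{h(u)}.$$
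Thus $\kappa(a,u)=E[\sgn(Z-a)\mid U=u]$ is continuous and non-increasing in $a$. For the function $\psi$ under study, a bounded function $s$ and a measure $\pi$ on $[0,\infty)$, write
\begin{gather*}
K_\lambda(t)=K(\psi(t),t-\lambda),\qquad K_\pi(t)=\int K_\lambda(t)\,\pi(d\lambda),\qquad h_\pi(t)=\int h(t-\lambda)\,\pi(d\lambda),\\
Ts(\lambda)=\int s(t)K_\lambda(t)\,dt=E_{\bt}[s(D)\sgn(\delta_\psi-\theta_i)].
\end{gather*}
Since $\|K_\lambda-K_{\lambda'}\|_1\le\iint|g(z,t-\lambda)-g(z,t-\lambda')|\,dz\,dt$, the map $\lambda\mapsto K_\lambda$ is continuous into $L^1(\R)$. In particular $Ts$ is continuous.

\head{Lemma 3.1} Let $\xi:\R\to\R$ and $\chi=\sgn(\xi-\psi)$. For every general loss and every $\lambda\ge0$,
\begin{equation}\label{comp}
\int\chi(t)K(\xi(t),t-\lambda)\,dt\ \le\ 2\,GPN(\delta_\xi,\delta_\psi;\bt)-1\ \le\ T\chi(\lambda).
\end{equation}
The second inequality is strict if $f>0$, $W$ is continuous at $0$, and $\xi\neq\psi$ on a set of positive measure.

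\begin{proof}
The middle term equals $E\sgn\{W(Z-\psi(D))-W(Z-\xi(D))\}$. For $a<b$, the sign of $W(z-a)-W(z-b)$ is $-1$ if $z<a$ and $+1$ if $z>b$. Hence, for $z\ne a,b$, it lies between $\sgn(z-b)$ and $\sgn(z-a)$. If $W$ is continuous at $0$, it is also $-1$ on an interval to the right of $a$. The case $a>b$ is symmetric. Now integrate.
\end{proof}

\subsection{\textbf{A Necessary and Sufficient Condition}}

The following assumptions concern only the behaviour of the model as $u\to-\infty$.
\begin{enumerate}
\item[(A1)] $h$ is finite, positive and non-decreasing on some half-line $(-\infty,u_0]$.
\item[(A2)] The limit $\kappa_\infty(a)=\lim_{u\to-\infty}\kappa(a,u)$ exists for all $a$, is continuous in $a$, and does not vanish at any median of $Z$.
\end{enumerate}
Assumption (A2) says that an extreme value of $U$ carries some information about the sign of the error of the PNLEE. We say that $\psi$ is \emph{critical} if $\kappa_\infty(\psi(t))\to0$ as $t\to\infty$ outside a null set.

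\head{Lemma 3.1.1.} Assume (A2). If $\psi$ is critical, then $\liminf_{\lambda\to\infty}Tv(\lambda)>0$ for one of the constant functions $v=1$ and $v=-1$.

\begin{proof}
The medians of $Z$ form a compact interval, on which $\kappa_\infty$ has one strict sign, say positive. Choose $a_0$ larger than all the medians with $\kappa_\infty(a_0)>0$. As $\kappa_\infty$ is non-increasing, $\psi(t)>a_0$ for almost all large $t$. Since $D\to\infty$ in probability as $\lambda\to\infty$, we get $\limsup T1(\lambda)\le E\sgn(Z-a_0)<0$. The other sign is symmetric.
\end{proof}

\head{Theorem 3.1.1.} Assume (A1) and (A2). For any $\psi:\R\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta_\psi$ is improvable under some general loss.
\item[(ii)] There is one function $\xi$ such that $GPN(\delta_\xi,\delta_\psi;\bt)>\frac12$ for all $\theta_1\le\theta_2$ and all general losses.
\item[(iii)] There is a bounded function $s$ such that $E_{\bt}[s(D)\sgn(\delta_\psi-\theta_i)]>0$ for all $\theta_1\le\theta_2$.
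\item[(iv)] For every $R>0$, the infimum $c_R$ of $\|K_\mu\|_1$, over the finitely supported measures $\mu$ on $[0,\infty)$ with $\mu([0,R])=1$, is positive.
\end{enumerate}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by \eqref{comp}. If (iii) holds with $|s|\le1$, then $\|K_\mu\|_1\ge\int Ts\,d\mu\ge\min_{[0,R]}Ts>0$, which is (iv).

Assume (iv). Separate the convex set of the functions $K_\mu$ from the open ball of radius $c_R$ in $L^1(\R)$. This gives $s_R$ with $|s_R|\le1$ and $\int Ts_R\,d\mu\ge c_R$ for all the measures $\mu$ in (iv). Unit masses show that $Ts_R\ge c_R$ on $[0,R]$. Adding an arbitrarily large mass at a point $\lambda>R$ shows that $Ts_R(\lambda)\ge0$. So $s=\sum_{R=1}^\infty2^{-R}s_R$ satisfies (iii).

It remains to deduce (ii) from (iii). Let $|s|\le1$ and $Ts>0$.

\smallskip\noindent\emph{Step 1: we may assume that, for every $r$,}
\begin{equation}\label{slack}
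h(r-\lambda)=O(Ts(\lambda))\quad\text{as }\lambda\to\infty.
\end{equation}
By (A1) it suffices to treat $r=1,2,\dots$. We first find $v_r$ with $|v_r|\le1$, and positive numbers $b_r$ and $R_r$, such that $Tv_r(\lambda)\ge b_rh(r-\lambda)$ for $\lambda\ge R_r$.

If $\psi$ is critical, Lemma 3.1.1 provides $v_r$. Otherwise $\kappa_\infty(\psi(t))$ is non-zero, say positive, on a subset of $(r,\infty)$ of positive measure. By continuity of $\kappa_\infty$, there are a rational $a$ with $\kappa_\infty(a)>0$ and a bounded set $E\subset(r,\infty)$ of positive measure on which $\psi\le a$. For large $\lambda$ and all $t\in E$ we then have $K_\lambda(t)\ge\frac12\kappa_\infty(a)h(r-\lambda)$. So $v_r=1_E$ works. In the negative case $v_r=-1_E$ is obtained in the same way.

Put $\epsilon_r=2^{-r-1}\min_{[0,R_r]}Ts$ and $\tilde s=s+\sum_r\epsilon_rv_r$. Then
$$T\tilde s=\sum_{r\ge1}(2^{-r}Ts+\epsilon_rTv_r).$$
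Each term is positive on $[0,\infty)$, and the $r$th term is at least $\epsilon_rb_rh(r-\lambda)$ for $\lambda\ge R_r$. Replace $s$ by $\tilde s/2$.

\smallskip\noindent\emph{Step 2: replacing $s$ by a sign.}
Put $w=Ts$, and let $B$ be a bounded interval. We claim that $\{K_\lambda/w(\lambda):\lambda\ge0\}$ is relatively compact in $L^1(B)$. By continuity in $\lambda$, only sequences $\lambda_n\to\infty$ need attention. For large $n$, the functions $h(\cdot-\lambda_n)/w(\lambda_n)$ are non-decreasing and uniformly bounded on $B$, by (A1) and \eqref{slack}. By Helly's theorem a subsequence converges pointwise. Also $\kappa(\psi(t),t-\lambda_n)\to\kappa_\infty(\psi(t))$. Bounded convergence proves the claim.

Divide $B$ into $n$ equal cells. On each cell let $\chi_n$ be $+1$ on an initial segment and $-1$ on the rest, so that $\chi_n$ and $s$ have the same integral over the cell. Then $\int_B(\chi_n-s)\varphi\to0$ for uniformly continuous $\varphi$. Since $|\chi_n-s|\le2$, this convergence extends to all $\varphi\in L^1(B)$ and is uniform on compact subsets of $L^1(B)$. Partition $\R$ into unit intervals $B_1,B_2,\dots$. We obtain a step function $\chi:\R\to\{-1,1\}$ such that
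\begin{equation}\label{pur}
\Big|\int_{B_j}(\chi-s)K_\lambda\,dt\Big|\le2^{-j-2}w(\lambda)\qquad\text{for all }\lambda\ge0,\ j\ge1.
\end{equation}

\smallskip\noindent\emph{Step 3: choosing the size of the correction.}
For $\epsilon>0$ put
$$\Gamma_{j,\epsilon}(\lambda)=\frac1{w(\lambda)}\int_{B_j}\{K(\psi(t)-\epsilon,t-\lambda)-K(\psi(t)+\epsilon,t-\lambda)\}\,dt.$$
This is continuous in $\lambda$ and decreases to $0$ as $\epsilon\downarrow0$. By Dini's theorem the convergence is uniform on bounded sets of $\lambda$. Moreover, by \eqref{slack},
$$\limsup_{\lambda\to\infty}\Gamma_{j,\epsilon}(\lambda)\le C_j\int_{B_j}\{\kappa_\infty(\psi(t)-\epsilon)-\kappa_\infty(\psi(t)+\epsilon)\}\,dt,$$
and the right side tends to $0$ with $\epsilon$. Using monotonicity in $\epsilon$, we can therefore choose $\eta_j>0$ with $\sup_\lambda\Gamma_{j,\eta_j}(\lambda)\le2^{-j-2}$.

Define $\xi=\psi+\eta_j\chi$ on $B_j$. By \eqref{comp} and \eqref{pur}, for every general loss,
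$$2\,GPN(\delta_\xi,\delta_\psi;\bt)-1\ge T\chi(\lambda)-\tfrac14w(\lambda)\ge\tfrac12w(\lambda)>0.\qedhere$$
\end{proof}

Under (A1) and (A2) we may thus speak of improvability without naming the loss. The strict form of Lemma 3.1 shows that, under the hypotheses of the next corollary, an inadmissible estimator satisfies (iii).

\head{Corollary 3.1.1.} Assume (A1) and (A2), that $f>0$, and that $W$ is continuous at $0$. Then each of (i)--(iv) is equivalent to inadmissibility of $\delta_\psi$ under $W$.

\head{Remark 3.1.1.} If $\psi^*$ is the truncation of Garg and Misra, then $s=\sgn(\psi^*-\psi)$ satisfies $s(t)K_\lambda(t)\ge0$ for all $t$ and $\lambda$. Their theorem is thus the case of (iii) in which no value of $D$ contributes a loss. Condition (iii) lets gains at some values of $D$ pay for losses at others.

\subsection{\textbf{Generalized Posterior Medians}}

A \emph{prior} is a non-zero, possibly infinite, measure $\pi$ on $[0,\infty)$ with $h_\pi(t)<\infty$ for all $t$. We call $\psi$ a \emph{$\pi$-median} if $K_\pi=0$ almost everywhere (a.e.). This means that $\delta_\psi$ is a posterior median of $\theta_i$ under the measure $d\theta_i\,\pi(d\lambda)$. The function $h_\pi$ is the corresponding marginal density of $D$. We strengthen (A1) as follows.
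\begin{enumerate}
\item[(A3)] $h$ is positive and log-concave on $\R$, and $\kappa(a,u)$ is continuous in $u$.
\end{enumerate}

\head{Theorem 3.2.1.} Assume (A2) and (A3).
\begin{enumerate}
\item[(a)] If $\psi$ is not a $\pi$-median for any prior $\pi$, then $\delta_\psi$ is improvable.
\item[(b)] If $\psi$ is a $\pi$-median and $\liminf_{t\to\infty}h_\pi(t)=0$, then $\delta_\psi$ is not improvable.
\end{enumerate}

\begin{proof}
(a) Suppose that $\delta_\psi$ is not improvable. By Theorem 3.1.1 there are $R$ and finitely supported measures $\mu_n$ with $\mu_n([0,R])=1$ and $\|K_{\mu_n}\|_1\to0$. We may replace $R$ by any $R'>R$, on dividing $\mu_n$ by $\mu_n([0,R'])\ge1$. We construct a prior from $(\mu_n)$.

\smallskip\noindent\emph{Case 1: $\psi$ is critical.}
Take $v$ from Lemma 3.1.1, and $R$ so large that $Tv\ge c$ on $(R,\infty)$. Then
$$c\,\mu_n((R,\infty))-1\le\int Tv\,d\mu_n\le\|K_{\mu_n}\|_1,$$
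so the total masses are bounded. A subsequence converges vaguely to a finite measure $\pi$ with $\pi([0,R])\ge1$. If $\varphi$ is bounded with compact support, $T\varphi$ is continuous and vanishes at infinity. Hence $\int\varphi K_\pi\,dt=\lim\int T\varphi\,d\mu_n=0$. Thus $K_\pi=0$ a.e.

\smallskip\noindent\emph{Case 2: $\psi$ is not critical.}
Pass to a subsequence with $K_{\mu_n}\to0$ a.e. Let $\Pi_{n,t}(d\lambda)=h(t-\lambda)\mu_n(d\lambda)/h_{\mu_n}(t)$. Since $h_{\mu_n}(t)\ge\min_{0\le\lambda\le R}h(t-\lambda)>0$,
\begin{equation}\label{post}
\int\kappa(\psi(t),t-\lambda)\,\Pi_{n,t}(d\lambda)\to0\qquad\text{for a.e. }t.
\end{equation}
The integrand is continuous on $[0,\infty]$, with the value $\kappa_\infty(\psi(t))$ at $\lambda=\infty$.

We claim that $(\Pi_{n,t})_n$ is tight on $[0,\infty)$ for every $t$. If this fails at $t_0$, then along a subsequence $\Pi_{n,t_0}$ converges on $[0,\infty]$ to some $\Pi$ with $\Pi(\{\infty\})>0$. Let $\beta\in(0,\infty]$ be the limiting slope of $\ln h$ at $-\infty$. For $t>t_0$, $\Pi_{n,t}$ is proportional to $L_t\,\Pi_{n,t_0}$, where
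$$L_t(\lambda)=h(t-\lambda)/h(t_0-\lambda)\uparrow e^{\beta(t-t_0)}\qquad\text{as }\lambda\uparrow\infty.$$
So, along the same subsequence, $\Pi_{n,t}$ has a limit $\Pi_t$ on $[0,\infty]$. If $\beta=\infty$, then $\Pi_t$ is the unit mass at $\infty$. If $\beta<\infty$, then $\Pi_t$ is proportional to $e^{-\beta(t-t_0)}L_t\,\Pi$. This weight is at most $1$, equals $1$ at $\infty$, and tends to $0$ at each finite $\lambda$ as $t\to\infty$. In both cases $\Pi_t(\{\infty\})\to1$ as $t\to\infty$. By \eqref{post},
$$|\kappa_\infty(\psi(t))|\,\Pi_t(\{\infty\})\le1-\Pi_t(\{\infty\})\qquad\text{for a.e. }t>t_0.$$
Thus $\psi$ is critical. This contradiction proves the claim.

Now pass to a subsequence with $\Pi_{n,0}\to\Pi$ weakly on $[0,\infty)$, and put $\pi(d\lambda)=\Pi(d\lambda)/h(-\lambda)$. Fix $t$. The measure $\Pi_{n,t}$ is a constant multiple of $\{h(t-\lambda)/h(-\lambda)\}\Pi_{n,0}(d\lambda)$, which converges vaguely to the non-zero measure $h(t-\lambda)\pi(d\lambda)$. By tightness, every limit point of $(\Pi_{n,t})$ is a probability measure proportional to the latter. Hence $h_\pi(t)<\infty$ and $\Pi_{n,t}\to h(t-\lambda)\pi(d\lambda)/h_\pi(t)$ weakly. Then \eqref{post} gives $K_\pi=0$ a.e.

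\smallskip
(b) Let $\pi_r$ be the restriction of $\pi$ to $[0,r]$, a finite measure. Since $K_{\pi_r}=-K_{\pi-\pi_r}$ a.e., we may bound $|K_{\pi_r}(t)|$ by $h_{\pi_r}(t)$ for $t>r$ and by $h_{\pi-\pi_r}(t)$ for $t\le r$. This gives
\begin{equation}\label{cut}
\|K_{\pi_r}\|_1\le\int_{[0,r]}P[U>r-\lambda]\,\pi(d\lambda)+\int_{(r,\infty)}P[U\le r-\lambda]\,\pi(d\lambda).
\end{equation}
By Proposition 2.1(c), the right side is at most $h_\pi(r)/h(0)$. So $\liminf_{r\to\infty}\|K_{\pi_r}\|_1=0$. If $|s|\le1$ and $Ts>0$, then $\|K_{\pi_r}\|_1\ge\int Ts\,d\pi_r$, which is non-decreasing in $r$ and eventually positive. Hence condition (iii) of Theorem 3.1.1 fails.
\end{proof}

The next corollary shows that touching the edge of the band, without leaving it, is already enough for improvability.

\head{Corollary 3.2.1.} Assume (A2) and (A3), and that the median $m_\lambda(t)$ of $Z$ given $D=t$ is always unique. Suppose that, for each $t$ in a set of positive measure, $m_\lambda(t)-\psi(t)$ has the same strict sign for all $\lambda>0$. Then $\delta_\psi$ is improvable unless $\psi=m_0$ a.e., in which case it is not. In particular, if $m_\lambda(t)$ is strictly monotone in $\lambda$, this conclusion applies to every improved estimator obtained by truncation to the band.

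\begin{proof}
$K_\lambda(t)$ is continuous in $\lambda$ and has the sign of $m_\lambda(t)-\psi(t)$. So, for $t$ in the given set, $K_\pi(t)=0$ forces $\pi$ to be concentrated at $0$. For such a prior, $K_\pi=0$ a.e.\ means that $\psi=m_0$ a.e., and $h_\pi(t)\to0$. Apply Theorem 3.2.1.
\end{proof}

\head{Example 3.2.1.} Let $(X_1,X_2)$ be bivariate normal with means $\theta_1,\theta_2$, known variances $\sigma_1^2,\sigma_2^2$ and known correlation $\rho\in(-1,1)$. Take $i=1$; the case $i=2$ is symmetric. Put $\omega=\sigma_1-\rho\sigma_2$ and $b=\sigma_1\omega/\mathrm{Var}(D)$, so that $m_\lambda(t)=b(\lambda-t)$. If $\omega=0$, the band is a single point and $X_1$ is Pitman nearest. So let $\omega\ne0$. Then (A2) and (A3) hold, with $\kappa_\infty=\sgn\omega$.

Truncating the PNLEE $X_1$ gives the restricted MLE $\delta_{RMLE}=X_1+b\min\{0,D\}$. By Corollary 3.2.1 it is improvable. An explicit improvement is
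$$\delta^\dagger=\delta_{RMLE}+\sgn(\omega)\,\sigma_1\,\Phi(-D/|\omega|)\,1_{\{D>0\}},$$
where $\Phi$ is the standard normal distribution function.

To verify this, put $Y=\sgn(\omega)Z/\sigma_1$ and $S=Y+D/|\omega|$. Then $Y$ is standard normal and independent of $S$. Given $S=x$, the two estimators differ on $\{Y<x\}$, which has probability $\Phi(x)$. On this event the errors of $\delta_{RMLE}$ and $\delta^\dagger$ are the same multiple of $Y$ and of $Y+\Phi(Y-x)$. Let $y<0$ solve $y+\Phi(y-x)=0$. Under every general loss, $\delta^\dagger$ has the smaller loss when $Y<\min\{x,y\}$. Since $|y|<\Phi(-x)$,
$$\Phi(y)\ge\frac12-\frac{|y|}{\sqrt{2\pi}}>\frac12-\frac{\Phi(-x)}2=\frac{\Phi(x)}2 .$$
Hence $GPN(\delta^\dagger,\delta_{RMLE};\bt)>\frac12$ for all $\bt$. The estimator $\delta^\dagger$ also improves $X_1$. The same computation applies on $\{D>0\}$, and the conditional comparison of Garg and Misra applies on $\{D<0\}$.

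\head{Example 3.2.2.} Let $X_j-\theta_j$, $j=1,2$, be independent exponential variables with known means $\sigma_j$. Put $\sigma_0=\sigma_1\sigma_2/(\sigma_1+\sigma_2)$. Here $h$ is an asymmetric Laplace density. Given $U=u$, $Z$ is an exponential variable with mean $\sigma_0$, shifted by $\max\{-u,0\}$ if $i=1$ and by $\max\{u,0\}$ if $i=2$. For $i=1$ we have $\kappa_\infty=1$. For $i=2$, $\kappa_\infty$ is continuous and vanishes only at $\sigma_0\ln2\neq\sigma_2\ln2$. So (A2) and (A3) hold.

The truncated PNLEE has $\psi(t)=\max\{\sigma_1\ln2,m_0(t)\}$ for $i=1$ and $\psi(t)=\min\{\sigma_2\ln2,m_0(t)\}$ for $i=2$. Both are improvable by Corollary 3.2.1, applied with large negative $t$ in the first case and small positive $t$ in the second.

\subsection{\textbf{An Explicit Test}}

We now prove a converse of Theorem 3.2.1(b) for the following models.
\begin{enumerate}
\item[(B)] For some $\gamma\ne0$, the variables $\gamma Z$ and $V=U+\gamma Z$ are independent, with positive log-concave p.d.f.s $p$ and $q$. Also $|p'(z)|\le C\{p(z-1)+p(z+1)\}$ a.e.
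\end{enumerate}
This holds in Example 3.2.1, with $\gamma=\omega/\sigma_1$. It also holds, with $\gamma=\pm1$, for independent normal, logistic, Laplace or log-gamma errors.

Only the law of $(Z,U)$ matters in our results. On replacing $Z$, $\psi$ and $W$ by $\gamma Z$, $\gamma\psi$ and $W(\cdot/\gamma)$, we may take $\gamma=1$ in all proofs. Then $g(z,u)=p(z)q(u+z)$. Let $\bar m$ be the median of $Z$, so that the PNLEE is $X_i-\bar m$.

\head{Lemma 3.3.1.} Condition (B) implies (A2) and (A3).

\begin{proof}
(A3) follows from Proposition 2.1(d) and dominated convergence. Let $\beta\in(0,\infty]$ be the limiting slope of $\ln q$ at $-\infty$. If $\beta=\infty$, then for large negative $u$ the conditional odds of $\{Z\le a\}$ are at most $Cq(u+a)/q(u+a+1)$. This tends to $0$, so $\kappa_\infty=1$.

If $\beta<\infty$, then $q(u+z)/q(u)\to e^{\beta z}$ as $u\to-\infty$, increasingly for $z>0$ and boundedly for $z<0$. If $\int e^{\beta z}p(z)\,dz=\infty$, then again $\kappa_\infty=1$. Otherwise $\kappa_\infty(a)$ is a positive multiple of $\int\sgn(z-a)e^{\beta z}p(z)\,dz$, which is continuous in $a$ and positive at $a=\bar m$.
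\end{proof}

For a prior $\pi$, put $\nu(x)=\int q(x-\lambda)\,\pi(d\lambda)>0$. Then
$$h_\pi(t)=\int p(x-t)\nu(x)\,dx,\qquad K_\pi(t)=\int\sgn(x-t-\psi(t))\,p(x-t)\nu(x)\,dx.$$
Let $a(t)$ be the unique median of the measure $p(x-t)\nu(x)\,dx$. For $t<t'$, the ratio $p(x-t')/p(x-t)$ is non-decreasing and non-constant in $x$, so $a$ is strictly increasing. A $\pi$-median satisfies $\psi(t)=a(t)-t$ a.e., and we always use this version. As $a$ is monotone, this version is bounded on a half-line if the original one is.

\head{Lemma 3.3.2.} Assume (B) with $\gamma=1$. Let $\psi$ be a $\pi$-median that is bounded on some half-line $[t_*,\infty)$.
\begin{enumerate}
\item[(a)] For every $L>0$, the ratios $h_\pi(x)/h_\pi(t)$ and $\nu(x)/h_\pi(t)$ lie between two positive constants for all large $t$ and $|x-t|\le L$.
\item[(b)] The function $a$ is Lipschitz on some half-line $[t_0,\infty)$.
\end{enumerate}

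\begin{proof}
Throughout, $t$ is large. Take $M$ and $\tau$ as in Proposition 2.1(a), with $M$ so large that $|a(t)-t|\le M$. Put $N_L(t)=\int_{t-L}^{t+L}\nu(x)\,dx$. Positivity of $p$ gives $N_L(t)\le C_Lh_\pi(t)$.

(a) Let $I_+$ and $I_-$ be the integrals of $p(x-t)\nu(x)$ over $x>t+M+1$ and over $x<t-M-1$. Since $a(t+1)\le t+M+1$,
\begin{align*}
\tau I_+\le\int_{t+M+1}^\infty p(x-t-1)\nu(x)\,dx&\le\int_{-\infty}^{t+M+1}p(x-t-1)\nu(x)\,dx\\
&\le I_-+\|p\|_\infty N_{M+1}(t).
\end{align*}
Similarly, $a(t-1)\ge t-M-1$ gives $\tau I_-\le I_++\|p\|_\infty N_{M+1}(t)$. Adding, we get $I_++I_-\le CN_{M+1}(t)$, and hence $h_\pi(t)\le CN_{M+1}(t)$. For $|x-t|\le L$ it follows that
$$h_\pi(x)\le CN_{M+1+L}(t)\le Ch_\pi(t).$$
By symmetry this settles the first ratio. It now suffices to treat the second at $x=t$.

As $q$ is positive, continuous and unimodal, $q(v)\le C\int_{v-1}^{v+1}q$ for all $v$. Hence $\nu(t)\le CN_1(t)\le Ch_\pi(t)$.

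For the lower bound, let $L=M+1$. We claim that for each $\epsilon>0$ there is $C_\epsilon$ with
\begin{equation}\label{qq}
\int_{v-L}^{v+L}q\le C_\epsilon\,q(v)+\epsilon\int_{v-L-1}^{v+L+1}q\qquad\text{for all }v.
\end{equation}
Consider $\int_v^{v+L}q$. On any half-line $[v_0,\infty)$ the slope of $\ln q$ is bounded above, so this integral is at most $Cq(v)$ for $v\ge v_0$. If the slope is bounded above on $\R$, this holds for all $v$. Otherwise we can choose $v_0$ such that $q(y)\le\frac\epsilon2q(y+1)$ for $y\le v_0+L$, which handles $v<v_0$. The integral $\int_{v-L}^vq$ is treated symmetrically, and \eqref{qq} follows.

Put $v=t-\lambda$ in \eqref{qq} and integrate against $\pi$. This gives $N_L(t)\le C_\epsilon\nu(t)+\epsilon N_{L+1}(t)$. We already know that $N_{L+1}(t)\le CN_L(t)<\infty$. A small $\epsilon$ therefore yields $\nu(t)\ge cN_L(t)\ge ch_\pi(t)$.

(b) Let $t<t'\le t+1$. By part (a), Lemma 2.1 and (B),
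\begin{align*}
c\,h_\pi(t)\{a(t')-a(t)\}&\le2\int_{a(t)}^{a(t')}p(x-t)\nu(x)\,dx\le\int|p(x-t)-p(x-t')|\,\nu(x)\,dx\\
&\le C\int_t^{t'}\{h_\pi(v-1)+h_\pi(v+1)\}\,dv\le C(t'-t)h_\pi(t).\qedhere
\end{align*}
\end{proof}

\head{Theorem 3.3.1.} Assume (B), and let $\psi$ be bounded on some half-line $[t_*,\infty)$. Then $\delta_\psi$ is not improvable if and only if $\psi$ is a $\pi$-median for a prior $\pi$ with
\begin{equation}\label{test}
\liminf_{t\to\infty}\int h(t-\lambda)\,\pi(d\lambda)=0.
\end{equation}
In that case \eqref{test} holds for every prior $\pi$ for which $\psi$ is a $\pi$-median.

\begin{proof}
In view of Lemma 3.3.1 and Theorem 3.2.1, it suffices to show the following: if $\psi$ is a $\pi$-median and $\liminf h_\pi>0$, then $Ts>0$ for some bounded $s$.

By Lemma 3.3.2 we can fix $t_0$ such that $a$ is Lipschitz, $h_\pi$ is locally bounded and $|a(t)-t|\le M$ on $[t_0,\infty)$, and such that $\nu\ge c$ on $[t_0-M-1,\infty)$. For $t_1>t_0$, let $Q$ be the measure given by Lemma 2.2. The constants below do not depend on $t_1$.

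\smallskip\noindent\emph{Step 1: $Q$ has a density on $(t_0,t_1)$.}
Let $t_0<r<r'<t_1$ and $r'-r\le1$. By Lemma 2.1, (B) and the Lipschitz property of $a$,
\begin{equation}\label{dens}
\begin{split}
c\,Q((r,r'))\le\|Q^r-Q^{r'}\|&\le\int_{a(r)}^{a(r')}\!\!\int|p'(x-t)|\,Q(dt)\,dx\\
&\le C(r'-r)\sup_x\int p(x-t)\,Q(dt).
\end{split}
\end{equation}
In particular $Q$ has no atom in $(t_0,t_1)$. Since $a$ is continuous and strictly increasing, the median property of $Q$ becomes
\begin{equation}\label{null}
\int\sgn(x-a(t))\,p(x-t)\,Q(dt)=0,\qquad a(t_0)<x<a(t_1).
\end{equation}

\smallskip\noindent\emph{Step 2: a uniform bound.}
Because $a(t)$ is the median of $p(x-t)\nu(x)\,dx$,
\begin{align*}
G(y,t)&:=\int_y^\infty\sgn(x-a(t))\,p(x-t)\nu(x)\,dx\\
&=\min\Big\{\int_{-\infty}^yp(x-t)\nu(x)\,dx,\ \int_y^\infty p(x-t)\nu(x)\,dx\Big\}.
\end{align*}
Multiply \eqref{null} by $\nu(x)$ and integrate over $x$. Fubini's theorem applies since $\int h_\pi\,dQ<\infty$, and it shows that $\int G(y,t)\,Q(dt)$ is a positive constant for $a(t_0)\le y\le a(t_1)$. Rescale $Q$ so that
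\begin{equation}\label{cons}
\int G(a(r),t)\,Q(dt)=1,\qquad t_0\le r\le t_1.
\end{equation}
Relations \eqref{dens} and \eqref{null} are unaffected.

Since $\nu\ge c$ on $[a(r)-1,a(r)+1]$, we have $G(a(r),t)\ge c\min_{|z|\le M+2}p(z)$ whenever $|t-r|\le1$. By \eqref{cons}, every unit interval therefore has $Q$-mass at most $C$. As $p$ decays exponentially, $\sup_x\int p(x-t)\,Q(dt)\le C$. Now \eqref{dens} shows that the density of $Q$ on $(t_0,t_1)$ is at most $C$.

\smallskip\noindent\emph{Step 3: letting $t_1\to\infty$.}
Along a subsequence, $Q$ converges vaguely to a measure $Q_\infty$ on $[t_0,\infty)$ that has a bounded density $s_0$ on $(t_0,\infty)$. Fix $x>a(t_0)$. The integrand in \eqref{null} decays exponentially in $t$, and its only discontinuity is at a point of $(t_0,\infty)$. Hence $Q_\infty$ satisfies \eqref{null} for all $x>a(t_0)$.

Next, for $t\ge t_0$ we have $G(a(t_0),t)=\int_{-\infty}^{a(t_0)}p(x-t)\nu(x)\,dx$, which is at most $C\tau^{-t}$ by Proposition 2.1(a). Combine this with \eqref{cons} at $r=t_0$ and the bound on the masses of unit intervals. It follows that some fixed compact interval has $Q$-mass bounded away from zero. Thus $Q_\infty\ne0$. Put $r_0=t_0+1$. By \eqref{null} at $x=a(r_0)$, $Q_\infty$ gives positive mass to both $[t_0,r_0]$ and $(r_0,\infty)$.

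\smallskip\noindent\emph{Step 4: the function $s$.}
Let $s=-s_0$ on $(r_0,\infty)$ and $s=0$ elsewhere, and put $J(x)=\int s(t)\sgn(x-a(t))\,p(x-t)\,dt$. Then, using \eqref{null} in the second case,
$$J(x)=\begin{cases}\int_{(r_0,\infty)}p(x-t)\,Q_\infty(dt),&x\le a(r_0),\\[1mm] \int_{[t_0,r_0]}p(x-t)\,Q_\infty(dt),&x>a(r_0).\end{cases}$$
So $J>0$, and $Ts(\lambda)=\int J(x)q(x-\lambda)\,dx>0$ for all $\lambda$. By Theorem 3.1.1, $\delta_\psi$ is improvable.
\end{proof}

One might hope that a finer construction than truncation would improve the PNLEE and be admissible. We show that this is impossible. Call a general loss \emph{balanced} if, for some $\eta\in(0,1)$,
$$W(\eta x)<W(-x)\qquad\text{whenever }0<|x|\le\eta.$$
Every even general loss is balanced, and so are $|e^x-1|$, $(e^x-1)^2$ and $e^x-x-1$. The property is preserved, with a smaller $\eta$, when $W$ is replaced by $W(\cdot/\gamma)$.

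\head{Theorem 3.3.2.} Assume (B), and let $\psi:\R\to\R$ be arbitrary. If, under some balanced loss, $GPN(\delta_\psi,X_i-\bar m;\bt)\ge\frac12$ for all $\theta_1\le\theta_2$, then $\delta_\psi$ is improvable.

\begin{proof}
Put $\chi=\sgn(\psi-\bar m)$ and $d(t)=\eta\min\{\eta,|\psi(t)-\bar m|/2\}$. Since the loss is balanced, $W(z-\bar m)<W(z-\psi(t))$ on the interval $E_t=\{z:0<\chi(t)(z-\bar m)<d(t)\}$. The proof of Lemma 3.1 and the hypothesis then give
$$2\int\!\!\int_{E_t}g(z,t-\lambda)\,dz\,dt\le\int\chi(t)K(\bar m,t-\lambda)\,dt,\qquad\lambda\ge0.$$
Let $H(u)=\int_{-\infty}^uK(\bar m,v)\,dv$. As $H(\infty)=0$, we have $|H(u)|\le\min\{P[U\le u],P[U>u]\}$, so $H$ is integrable. The integral of the right side above over $\lambda\in[0,R]$ equals $\int\chi(t)\{H(t)-H(t-R)\}\,dt\le2\|H\|_1$. Letting $R\to\infty$, we get
$$\int P[Z\in E_t,\ U\le t]\,dt<\infty.$$
For $t\ge0$ the integrand is at least $\int_{E_t}p(z)P[V\le z]\,dz\ge c\,d(t)$. Hence
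\begin{equation}\label{int}
\int_0^\infty\min\{1,|\psi(t)-\bar m|\}\,dt<\infty.
\end{equation}

Suppose that $\delta_\psi$ is not improvable. By Theorem 3.2.1, $\psi$ is a $\pi$-median, so $t+\psi(t)$ is increasing. If $|\psi(t)-\bar m|>2$, then $|\psi-\bar m|>1$ on a unit interval with endpoint $t$. By \eqref{int}, $\psi-\bar m$ is therefore bounded and integrable on a half-line, and Lemma 3.3.2 applies.

Let $H_0(z)=\min\{P[Z\le z],P[Z>z]\}$ and $A(t)=\int H_0(x-t)\nu(x)\,dx$. By Proposition 2.1(c) and Lemma 3.3.2(a), $ch_\pi(t)\le A(t)\le Ch_\pi(t)$ for large $t$. Since $H_0'(z)=-\sgn(z-\bar m)p(z)$, the function $A$ is locally absolutely continuous for large $t$, with
$$A'(t)=\int\sgn(x-t-\bar m)\,p(x-t)\nu(x)\,dx.$$
Subtracting $K_\pi(t)=0$ and using Lemma 3.3.2(a) again, we obtain
$$|A'(t)|=2\Big|\int_{t+\bar m}^{t+\psi(t)}p(x-t)\nu(x)\,dx\Big|\le C\,|\psi(t)-\bar m|\,A(t).$$
So $\ln A(t)$ has a finite limit as $t\to\infty$, and $\liminf h_\pi>0$. This contradicts Theorem 3.3.1.
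\end{proof}

\head{Example 3.3.1.} Assume (B), and let $\pi(d\lambda)=(1+\lambda)^k\,d\lambda$ with $k\in\R$. For $t\ge0$, the weight $1_{\{U\le t\}}(1+t-U)^k/(1+t)^k$ is at most $(1+|U|)^{|k|}$, and it tends to $1$ as $t\to\infty$. By dominated convergence, $h_\pi(t)/(1+t)^k\to1$ and the $\pi$-median tends to $\bar m$. By Theorem 3.3.1, the posterior median is improvable if and only if $k\ge0$. In particular it is improvable for the flat prior on $\{\theta_1\le\theta_2\}$.

\head{Example 3.3.2.} The boundedness assumption in Theorem 3.3.1 cannot be dropped. In Example 3.2.1, suppose that $h$ is the standard normal p.d.f. Let $\pi$ put mass $1/h(j+\frac12)$ at $j^2+j+\frac12$, for $j=0,1,\dots$. Then
$$h_\pi(t)=\sum_{j\ge0}\exp\{-\tfrac12(t-j^2)(t-(j+1)^2)\}.$$
So $h_\pi\ge1$ on $[0,\infty)$, and \eqref{test} fails. On the other hand, for integers $n\ge1$, $h_\pi(n^2)$ is bounded and $n^2$ is at distance $n-\frac12$ from the support of $\pi$. By \eqref{cut} and the inequality $\Phi(-x)\le h(x)/x$, we have $\|K_{\pi_{n^2}}\|_1\le h_\pi(n^2)/(n-\frac12)\to0$. As in the proof of Theorem 3.2.1(b), the posterior median is not improvable.

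\section{\textbf{Improvable Estimators of Restricted Scale Parameters}}

Now let $(X_1,X_2)$ take values in $(0,\infty)^2$, with p.d.f.\ $(\theta_1\theta_2)^{-1}f(x_1/\theta_1,x_2/\theta_2)$ and $\lambda=\theta_2/\theta_1\ge1$. The loss is $W(\delta/\theta_i)$, where $W(e^x)$ is a general loss in the sense of Section 3. The equivariant estimators are $\varphi(D)X_i$, where $D=X_2/X_1$ and $\varphi>0$. Let $f_D(t\mid\lambda)$ be the p.d.f.\ of $D$. A prior is a non-zero measure $\pi$ on $[1,\infty)$ for which $f_\pi(t)=\int f_D(t\mid\lambda)\,\pi(d\lambda)$ is finite for all $t>0$. Posterior medians refer to the measure $\theta_i^{-1}d\theta_i\,\pi(d\lambda)$. Conditions (A1)--(A3) and (B) are imposed on the location model of $(\ln X_1,\ln X_2)$.

\head{Theorem 4.1.} Let $\delta=\varphi(D)X_i$.
\begin{enumerate}
\item[(a)] Under (A1) and (A2), $\delta$ is improvable if and only if some bounded $s$ satisfies $E_{\bt}[s(D)\sgn(\delta-\theta_i)]>0$ for all $\theta_1\le\theta_2$. One estimator then improves $\delta$ under all the losses.
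\item[(b)] Under (A2) and (A3), $\delta$ is improvable if it is not a posterior median for any prior. It is not improvable if it is a posterior median for a prior with $\liminf_{t\to\infty}tf_\pi(t)=0$.
\item[(c)] Under (B), if $\ln\varphi$ is bounded on some half-line $[t_*,\infty)$, then $\delta$ is not improvable if and only if it is a posterior median for a prior with $\liminf_{t\to\infty}tf_\pi(t)=0$.
\item[(d)] Under (B), if $W(e^x)$ is balanced and the GPN of $\delta$ relative to the PNSEE is at least $\frac12$ for all $\theta_1\le\theta_2$, then $\delta$ is improvable.
\end{enumerate}

\begin{proof}
We have $\ln\delta=\ln X_i-\psi(\ln D)$ with $\psi(t)=-\ln\varphi(e^t)$. This is a bijection between the scale and the location equivariant estimators. It preserves posterior medians, and it preserves GPN values when the loss is transformed to $W(e^x)$. The marginal density of $\ln D$ at $\ln t$ is $tf_\pi(t)$. The four assertions are therefore Theorems 3.1.1, 3.2.1, 3.3.1 and 3.3.2.
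\end{proof}

\head{Example 4.1.} Let $X_j/\theta_j$, $j=1,2$, be independent gamma variables with known shapes $\alpha_j>0$ and unit scale. The logarithm of a gamma variable of shape $\alpha$ has the positive log-concave p.d.f.\ $p(z)\propto\exp(\alpha z-e^z)$. Moreover
$$|p'(z)|/p(z)=|\alpha-e^z|,\qquad p(z-1)/p(z)=\exp\{(1-e^{-1})e^z-\alpha\}.$$
So (B) holds for $i=1$ and $i=2$, and all of Theorem 4.1 applies. The test in (c) reads
$$\liminf_{t\to\infty}\int\frac{\lambda^{\alpha_1}t^{\alpha_2}}{(\lambda+t)^{\alpha_1+\alpha_2}}\,\pi(d\lambda)=0.$$
Let $b(\alpha)$ be the median of the gamma law of shape $\alpha$. The improved PNSEEs of Garg and Misra for $\theta_1$ and $\theta_2$ are
$$\min\Big\{\frac{X_1}{b(\alpha_1)},\frac{X_1+X_2}{b(\alpha_1+\alpha_2)}\Big\}\qquad\text{and}\qquad\max\Big\{\frac{X_2}{b(\alpha_2)},\frac{X_1+X_2}{b(\alpha_1+\alpha_2)}\Big\}.$$
By (d) and (a), both are improvable under every loss. The same is true of any equivariant estimator that dominates the PNSEE under the loss $|\delta/\theta_i-1|$.

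\head{Example 4.2.} Let $X_j/\theta_j$, $j=1,2$, be independent with p.d.f.s $\alpha_jz^{\alpha_j-1}$ on $(0,1)$. On the logarithmic scale $h$ is an asymmetric Laplace density. Given $U=u$, $-Z$ is exponential with rate $\alpha_1+\alpha_2$, shifted by $\max\{u,0\}$ if $i=1$ and by $\max\{-u,0\}$ if $i=2$. As in Example 3.2.2, (A2) and (A3) hold, so parts (a) and (b) of Theorem 4.1 apply. The truncated PNSEEs of Garg and Misra are improvable by Corollary 3.2.1, applied with small positive $t$ for $i=1$ and large negative $t$ for $i=2$.

\end{document}
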